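\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dd}{\mathrm d}
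\newcommand{\eps}{\varepsilon}
\newcommand{\af}{\mathfrak a}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\tied}{\mathrm{tied}}
\newcommand{\all}{\mathrm{all}}

\title{Ambient and Intrinsic Dimension for Fixed-Component\\ Reverse Kernels in Conditional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many components a conditional diffusion model needs when its reverse kernels mix a fixed list of densities with input-dependent weights. The targets are Gaussians on $\R^D$ whose mean depends analytically on the context. Put $n_\eps=\log(1/\eps)/\log\log(1/\eps)$. If the means fill an open set, then $(1+o(1))n_\eps^D/D!$ isotropic Gaussian components give conditional KL error $\eps$, and components of no other shape do better. If the means fill part of a $d$-dimensional variety of degree $\Delta$, the optimal count drops to $(1+o(1))\Delta n_\eps^d/d!$. Gaussians with a common isotropic covariance still need order $n_\eps^D$ components, and a common full covariance lowers the exponent only to the dimension of the affine hull. The lower bounds hold for every horizon, forward process and network. The Gaussian construction rests on a stable form of Tchakaloff's theorem.
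\end{abstract}

\tableofcontents

\section{Introduction}

Once an architecture is known to be universal, one wants to know what accuracy costs. For a mixture model the natural cost is the number of components, and the first question about it is which notion of dimension governs its growth. We study this question for conditional diffusion models whose reverse kernels have \emph{fixed components}.

Ishtiaque, Haque, Alam and Jahara \cite{ihaj} consider reverse kernels on $\R^D$ of the form
\begin{equation}\label{eq:template}
p_t(y\mid c,x_t)=\sum_{j=1}^m\alpha_j(c,x_t)\,\varphi(y;\mu_j,s^2I)+\alpha_0(c,x_t)\,\varphi(y;0,s_0^2I),
\end{equation}
where $\varphi(\cdot;\mu,\Sigma)$ is the Gaussian density and the weights have ReLU-network logits. They prove universality with a mixture error $O(m^{-\beta})$ per step, where $\beta<1/(2D)$. They ask whether this rate can be sharpened, and whether an intrinsic dimension can take the place of $D$ \cite[Remark~3.12 and \S5]{ihaj}.

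We answer both questions for the multivariate form of their worked example, $\pi^\star(\cdot\mid c)=\cN(\theta(c),I)$ with $\theta$ analytic, under their error criterion
\begin{equation}
\mathcal E_{\KL}(\pi)=\E\bigl[\KL(\pi^\star(\cdot\mid C)\,\|\,\pi(\cdot\mid C))\bigr].
\end{equation}
Let $d$ be the dimension of the set of means and $\af$ the dimension of its affine hull, so that $d\le\af\le D$. Each of the three dimensions governs one class of components. With $n_\eps=\log(1/\eps)/\log\log(1/\eps)$, the number of components needed for error $\eps$ is
\begin{equation*}
\underbrace{\asymp n_\eps^{D}}_{\text{common isotropic covariance}},\qquad
\underbrace{\asymp n_\eps^{\af}}_{\text{common full covariance}},\qquad
\underbrace{n_\eps^{d+o(1)}}_{\text{arbitrary densities}}.
\end{equation*}
The separation comes from positivity. To follow a continuously moving mean with nonnegative weights, the components must be narrower than the target. An isotropic component is then too narrow in every direction, including those in which the mean never moves, and the missing variance must be rebuilt from many components.

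Our results are: (i) the three rates above, together with the exact count $(1+o(1))\Delta n_\eps^d/d!$ for arbitrary components when the means lie on a $d$-dimensional variety of degree $\Delta$ (Theorem~\ref{thm:main}); (ii) optimality of the template \eqref{eq:template}, including the leading constant $1/D!$, for full-dimensional means and for smoothed bounded data (Theorem~\ref{thm:main} and Corollary~\ref{cor:smoothed}); and (iii) bounds for a single Ornstein--Uhlenbeck (OU) step that match in every dimension as the step becomes long (Theorem~\ref{thm:step}).

\paragraph{Scope of the result.}
We count components and leave the weights unrestricted. The lower bounds therefore apply to all models of \cite{ihaj}. The Gaussian upper bounds keep the form \eqref{eq:template} but choose new centers and a new scale: $s$ tends to the scale of the target, whereas in \cite{ihaj} it tends to zero. The upper bounds for the output error also require that the last step can read the context. Throughout, the target is fixed and $\eps\to0$. We do not treat Gaussian components with individual covariances, except through the lower bound for arbitrary densities.

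\paragraph{Relation to prior work.}
Three lines of work are close to ours. The first concerns denseness and algebraic rates for mixtures. The rate in \cite{ihaj} comes from Norets \cite{norets}. Li, van Breugel and van der Schaar \cite{smd} study the expressivity of mixture denoisers, and Nguyen \cite{nguyen} studies which densities are KL limits of finite Gaussian mixtures.

The second approximates \emph{one} Gaussian location mixture by moment matching, with atoms that depend on the target \cite{gvdv,saha}. Ma, Wu and Yang \cite{mwy} show that on the line, for mixing laws on a fixed interval, the right number of unit-variance atoms is $n_\eps$ up to constant factors. We use the Hermite comparison of moments from this literature \cite{wuyang}, and Step~2 of Appendix~\ref{app:gauss} adapts the trigonometric moment matrices of \cite{mwy}. When the atoms are placed on a fixed grid and the variance is unchanged, the usual error bounds are algebraic \cite{soloff}. Narrower Gaussians on lattices \cite{mazya} and tensor Gauss--Hermite rules \cite{kog} give exponential accuracy in related problems. Our construction uses asymptotically as few atoms as Carath\'eodory's theorem gives for one target, and serves all targets at once. For this we strengthen Tchakaloff's theorem \cite{tchakaloff}. The quantitative Steinitz theorem \cite{bkp}, which is the general result of this kind, uses twice as many points.

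The third is low-rank kernel approximation. Altschuler and Parrilo \cite{ap} bound the approximate rank of a smooth kernel on a variety by its Hilbert function, and we borrow that idea. Their factors may have either sign. We show that nonnegative factors cost asymptotically nothing more for Gaussian targets, and we prove the matching lower bound in KL divergence.

\paragraph{Organization.}
\S\ref{sec:setup} defines the model classes and reduces the output error to a static problem. \S\ref{sec:bounds} gives the upper and lower bounds, and \S\ref{sec:main} assembles them. \S\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:example} works out the case of a scalar context.

\section{Conditional prediction with fixed components}\label{sec:setup}

\subsection{Targets and their three dimensions}

Write $\varphi_z=\varphi(\cdot;z,I)$ and $\gamma=\cN(0,I)$. Let $\cP_n$ be the space of real polynomials on $\R^D$ of total degree at most $n$. For a polynomial $p$, let $\|p\|_{\mathrm c}$ be the sum of the absolute values of its coefficients. The letter $A$ denotes constants that may change from line to line and do not depend on $m$, $n$ or $N$.

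\begin{assumption}[Analytic Gaussian target]\label{ass:target}
The context $C$ is uniform on $[-1,1]^d$ with $d\ge1$, and $\pi^\star(\cdot\mid c)=\varphi_{\theta(c)}$. The map $\theta$ is real-analytic on a neighborhood of the cube, takes values in $\R^D$, and has a derivative of rank $d$ at some point of the cube.
\end{assumption}

This assumption is in force throughout. Let $\af$ be the dimension of the affine hull of $\theta([-1,1]^d)$, and let $V\subset\CC^D$ be the Zariski closure of this set. The variety $V$ is irreducible, because a product of nonzero analytic functions on the cube is nonzero. We call the target \emph{algebraic} if $\dim V=d$, and we then write $\Delta=\deg V$. Polynomial maps $\theta$ give algebraic targets. So does every map with $d=\af$, and then $\Delta=1$.

For algebraic targets we use three classical facts \cite{mumford}. The regular points form a connected complex manifold $V_{\mathrm{reg}}$. A generic affine subspace of codimension $d$ meets $V$ transversally in $\Delta$ regular points. The Hilbert function satisfies
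\begin{equation}\label{eq:hilbert}
\mathcal H(n):=\dim\{p\circ\theta:p\in\cP_n\}=\Delta n^d/d!+O(n^{d-1}).
\end{equation}

\subsection{Dictionaries and output error}

\begin{definition}[Dictionaries]
A \emph{dictionary of size $m$} is a list $g_0,\dots,g_m$ of probability densities on $\R^D$. It is \emph{tied} if $g_j=\varphi(\cdot;\mu_j,\Sigma)$ for all $j\ge1$ with one matrix $\Sigma\succ0$, and \emph{isotropic} if moreover $\Sigma=s^2I$. The density $g_0$ is arbitrary in both cases. For $\bullet\in\{\iso,\tied,\all\}$ put
\begin{equation}
E^\bullet(m)=\inf\E\Bigl[\KL\Bigl(\varphi_{\theta(C)}\,\Big\|\,\sum_{j=0}^mw_j(C)g_j\Bigr)\Bigr],\qquad
m^\bullet(\eps)=\min\{m:E^\bullet(m)\le\eps\}.
\end{equation}
The infimum is over isotropic, tied or all dictionaries of size $m$, and over measurable probability vectors $w(c)$.
\end{definition}

Our Gaussian constructions do not use $g_0$, so it may be taken to be the tail component of \eqref{eq:template}.

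\begin{lemma}[The last step determines the cost]\label{lem:last}
Consider a reverse chain of any horizon whose last kernel is $p_1(\cdot\mid c,x_1)=\sum_j\alpha_j(c,x_1)g_j$, with a dictionary of size $m$ in class $\bullet$. Its output error is at least $E^\bullet(m)$. If the input of the last network includes $c$, then models with ReLU logits come arbitrarily close to $E^\bullet(m)$.
\end{lemma}

\begin{proof}
Integrating out $x_1$ shows that the output is a mixture of $g_0,\dots,g_m$ with weights depending on $c$. This proves the lower bound.

Conversely, replace given weights $w_j(c)$ by $(1-\eta)w_j(c)+\eta/(m+1)$. This adds at most $-\log(1-\eta)$ to the error and makes the log-odds bounded. ReLU networks approximate bounded measurable functions in $L^1$. Moving each logit by at most $\zeta$ changes the log-density by at most $2\zeta$ \cite[Lemma~3.9]{ihaj}. So networks that ignore $x_1$ approach the error of $w$.
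\end{proof}

\begin{remark}[Relation to the hypotheses of \cite{ihaj}]
Take $T=1$, forward kernel $q_0(\cdot\mid x_0)=\gamma$, reference law $\gamma$ and feature $\phi_1(c,x_1)=c$. The true reverse kernel is $\varphi_{\theta(c)}$, the feature is sufficient, compactly supported and $d$-dimensional, and the terminal law is matched exactly. Our targets thus fall under \cite[Theorem~4.2]{ihaj}, and the obstructions below are unrelated to terminal mismatch.
\end{remark}

\subsection{Standard estimates}

The orthonormal Hermite polynomials of $L^2(\gamma)$ are defined by $\sum_\alpha h_\alpha(y)\zeta^\alpha/\sqrt{\alpha!}=e^{\zeta\cdot y-\zeta\cdot\zeta/2}$. They satisfy $\int h_\alpha\varphi_z=z^\alpha/\sqrt{\alpha!}$. Cauchy's estimate on the polydisc of radius $\sqrt n/\Lambda$ gives
\begin{equation}\label{eq:hermite}
|h_\alpha(y)|\le(e^{2D}\Lambda)^n\qquad\text{for }|\alpha|\le n,\ \ |y|\le\Lambda\sqrt n,\ \ \Lambda\ge1.
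\end{equation}
We use the Remez inequality of Brudnyi and Ganzburg \cite{bg} in the following form. If $U$ is uniform on a cube $Q\subset\R^D$, $p\in\cP_N$ and $\sup_Q|p|\ge1$, then
\begin{equation}\label{eq:remez}
\Prob(|p(U)|\le r)\le4D\,r^{1/N}\qquad(r>0).
\end{equation}
Finally let $\psi(t)=t-1-\log t$. Then $\psi(t)\le(t-1)^2$ for $t\ge\frac12$, and $\psi(t)\le\log(1/t)$ for $t\le1$. If $P$ is a positive density and $\widetilde Q\ge0$ has integral $Z\in(0,\infty)$, then $\log Z\le Z-1$ gives
\begin{equation}\label{eq:psi}
\KL(P\,\|\,\widetilde Q/Z)\le\int P\,\psi(\widetilde Q/P).
\end{equation}

\section{Component bounds for Gaussian and arbitrary dictionaries}\label{sec:bounds}

\subsection{One set of nodes for many Gaussians}

Let $M=\dim\cP_N$ and $v(x)=(h_\alpha(x))_{|\alpha|\le N}\in\R^M$. Put $b=\int v\,\dd\gamma$, which is a unit coordinate vector. For a finite set $X\subset\R^D$, let $\cone(X)$ consist of the nonnegative combinations of the vectors $v(x)$, $x\in X$. Tchakaloff's theorem gives $M$ nodes with $b\in\cone(X)$. We need the cone to contain a ball around $b$.

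\begin{lemma}[Stable Tchakaloff theorem]\label{lem:tchakaloff}
For $\delta\in(0,\frac12)$ there is $A=A(D,\delta)$ such that, for all large $N$, some set $X\subset[-2\sqrt N,2\sqrt N]^D$ with $|X|\le M+3\lceil\delta M\rceil$ satisfies
\[
b+w\in\cone(X)\qquad\text{whenever }|w|\le e^{-AN}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tchakaloff}. The ball is exponentially small, but a small reserve of degree lets it absorb translations of order $\sqrt N$.

\begin{proposition}[Common positive cubature]\label{prop:cubature}
For $\delta>0$ there is $\eta=\eta(D,\delta)\in(0,1]$ with the following property. For all large $n$ there are a set $X\subset[-3\sqrt n,3\sqrt n]^D$ with $|X|\le(1+\delta)n^D/D!$ and polynomials $W_x\in\cP_n$, $x\in X$, such that for all $|u|\le\eta\sqrt n$,
\begin{equation}\label{eq:cubature}
W_x(u)\ge0\quad(x\in X),\qquad\sum_{x\in X}W_x(u)\,p(x)=\int p\,\varphi_u\quad(p\in\cP_n).
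\end{equation}
\end{proposition}

\begin{proof}
Choose $\kappa\in(0,\frac14)$ with $(1+3\kappa)(1+\kappa)^D<1+\delta$. Let $J=2\lceil\kappa n/2\rceil$ and $N=n+J$. Lemma~\ref{lem:tchakaloff} with parameter $\kappa$ gives a set $X$ of the required size and a radius $r=e^{-AN}$. Let $\lambda^{\pm,\alpha}$ be nonnegative weights on $X$ that represent $b\pm r\mathbf e_\alpha$, where $\mathbf e_\alpha$ is a coordinate vector. The average $\bar\lambda$ of these $2M$ weight vectors represents $b$, so it integrates $\cP_N$ exactly against $\gamma$.

Put $\zeta=u\cdot x-|u|^2/2$ and $f_u(x)=\sum_{i\le J}\zeta^i/i!$. Since $J$ is even, $f_u(x)\ge\min(1,e^\zeta)\ge e^{-An}$ for $x\in X$ and $|u|\le\sqrt n$. Define
\[
w_\alpha(u)=\int h_\alpha\,(e^\zeta-f_u)\,\dd\gamma,\qquad
W_x(u)=\bar\lambda_xf_u(x)+\sum_{|\alpha|\le n}w_\alpha(u)\,\frac{\lambda_x^{+,\alpha}-\lambda_x^{-,\alpha}}{2r}.
\]
For $|\alpha|\le n$ these are polynomials in $u$ of degree at most $\max(n,2J)=n$. Also $h_\alpha f_u\in\cP_N$, so
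\[
\sum_xW_x(u)h_\alpha(x)=\int h_\alpha f_u\,\dd\gamma+w_\alpha(u)=\int h_\alpha\varphi_u .
\]

It remains to prove positivity. Let $|u|\le\eta\sqrt n$ with $3e\eta\le\kappa$. Gaussian moment bounds give $\|\zeta\|_{L^{4J+4}(\gamma)}\le3\eta n$ and $\|e^{|\zeta|}\|_{L^4(\gamma)}\le2e^{3n}$. Taylor's formula and H\"older's inequality then give
\[
|w_\alpha(u)|\le\|e^\zeta-f_u\|_{L^2(\gamma)}\le2e^{3n}\frac{(3\eta n)^{J+1}}{(J+1)!}\le2e^{3n}(3e\eta/\kappa)^{\kappa n}.
\]
The sum over $\alpha$ in $W_x(u)$ has modulus at most $\bar\lambda_x(M/r)\max_\alpha|w_\alpha(u)|$. For a small enough constant $\eta$ this is at most $\bar\lambda_xf_u(x)$.
\end{proof}

\begin{proposition}[Isotropic upper bound]\label{prop:iso}
For $\delta>0$ there is $A=A(D,\delta)$ with the following property. For all large $n$ and all $1\le r\le\sqrt{n/A}$, there is an isotropic dictionary of size at most $(1+\delta)n^D/D!$, and there are mixtures $Q_z$ of it with weights in $\cP_n$, such that
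\begin{equation}
\KL(\varphi_z\,\|\,Q_z)\le(Ar^2/n)^n\qquad(|z|\le r).
\end{equation}
Moreover $\KL(\varphi_z\|g_j)\le A(n+|z|^2)$ for every $z\in\R^D$ and $j\ge1$.
\end{proposition}

\begin{proof}
Take $X$, $W_x$ and $\eta$ from Proposition~\ref{prop:cubature}. Put $\tau=r^2/(\eta^2n)$, which is at most $\frac14$ if $A\ge4/\eta^2$. With $u=z/\sqrt\tau$, let
\[
Q_z=\sum_{x\in X}W_x(u)\,\varphi(\cdot;\sqrt\tau\,x,(1-\tau)I).
\]
By \eqref{eq:cubature}, $Q_z$ and $\varphi_z$ have the same moments up to degree $n$. Parseval's identity gives
\[
\chi^2:=\int\frac{(Q_z-\varphi_z)^2}{\varphi_z}=\sum_{|\alpha|>n}\Bigl(\int h_\alpha(y-z)Q_z(y)\,\dd y\Bigr)^2 .
\]
By the generating function, the integral of $h_\alpha(\cdot-z)$ against the component indexed by $x$ equals $(2\tau)^{|\alpha|/2}\int h_\alpha\tilde g_x$, where $\tilde g_x=\varphi(\cdot;(x-u)/\sqrt2,I/2)$. Furthermore
\[
\sum_\alpha\Bigl(\int h_\alpha\tilde g_x\Bigr)^2=\int\tilde g_x^2/\varphi_0=(4/3)^{D/2}e^{|x-u|^2/3}\le e^{An}.
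\]
Jensen's inequality now gives $\chi^2\le(2\tau)^ne^{An}$.

Every component $g$ satisfies $\log(\varphi_z/g)(y)\le A(n+|y|^2)$ for all $z$. This proves the last assertion, and the same bound holds for $Q_z$. The set $\{Q_z<\varphi_z/2\}$ has $\varphi_z$-probability at most $4\chi^2$. Apply \eqref{eq:psi} and split this set at $|y|=n$ to get
\[
\KL(\varphi_z\|Q_z)\le\chi^2+An^2\chi^2+e^{-n^2/4}\le(Ar^2/n)^n.\qedhere
\]
\end{proof}

\begin{remark}[Network size]
For fixed $r$, ReLU networks in the input $z$ with $n^{O(1)}$ parameters attain this rate. The weights are polynomials with values in $[0,1]$ on a fixed ball, so their coefficients are $e^{O(n)}$. Adding $n^{-2n}$ to each weight and renormalizing has negligible cost. On $[2^{-K},2]$ the logarithm differs by a constant from $\sum_{k=0}^K\log\min\{2,\max\{1,2^kx\}\}$, and on $[1,2]$ its Taylor series at $3/2$ converges geometrically. The multiplication networks of \cite{yarotsky}, whose size is logarithmic in the range and the inverse accuracy, therefore compute all logits to within $n^{-2n}$.
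\end{remark}

\subsection{The obstruction for a common covariance}

\begin{proposition}[Gaussian lower bounds]\label{prop:gauss}
There is $A$ such that, for all large $m$,
\begin{equation}
E^\iso(m)\ge\exp(-Am^{1/D}\log m),\qquad E^\tied(m)\ge\exp(-Am^{1/\af}\log m).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. It first uses positivity to show that the components have variance at most $1-m^{-5}$ in every direction in which the mean moves. A rank argument then bounds how well $m$ atoms can supply the missing variance.

\subsection{Arbitrary components}

For the lower bound we need many polynomials that are not small on the set of means.

\begin{lemma}[Norming polynomials]\label{lem:norming}
For all large $n$ there is a subspace $\cW_n\subset\cP_n$ with $\dim\cW_n\ge n^d/d!$ such that
\begin{equation}
\|p(\theta(C))\|_{L^2}\ge e^{-An}\|p\|_{\mathrm c}\qquad(p\in\cW_n).
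\end{equation}
For an algebraic target one can take $\dim\cW_n=(\Delta+o(1))n^d/d!$.
\end{lemma}

The proof is in Appendix~\ref{app:norming}.

\begin{proposition}[Lower bound for all dictionaries]\label{prop:alllower}
If $m+1<\dim\cW_n$, then $E^\all(m)\ge n^{-n-o(n)}$.
\end{proposition}

\begin{proof}
Fix a dictionary and weights with error $E$. Let $R=2\sqrt{n\log n}$ and $B=\{|y|\le R\}$. For $p=\sum p_\alpha z^\alpha$ put $\tilde p=\sum p_\alpha\sqrt{\alpha!}\,h_\alpha$, so that $\int\tilde p\,\varphi_z=p(z)$. By counting dimensions, some $p\in\cW_n$ with $\|p\|_{\mathrm c}=1$ has $\int_B\tilde p\,g_j=0$ for $j=0,\dots,m$.

By \eqref{eq:hermite}, $\sup_B|\tilde p|\le n^{n/2+o(n)}$. Also $\|\tilde p\|_{L^2(\gamma)}\le n^{n/2}$, so uniformly for bounded $z$,
\[
\int_{B^c}|\tilde p|\,\varphi_z\le n^{n/2}\Bigl(\int_{B^c}\varphi_z^2/\varphi_0\Bigr)^{1/2}\le n^{n/2}e^{-R^2/4+O(R)}=n^{-n/2+o(n)}.
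\]
Every mixture $Q$ of the dictionary integrates $\tilde p\,1_B$ to zero. Hence
\[
|p(\theta(c))|\le n^{n/2+o(n)}\|\varphi_{\theta(c)}-Q\|_{L^1}+n^{-n/2+o(n)}.
\]
Take $L^2$ norms in $c$. Pinsker's inequality and Lemma~\ref{lem:norming} give $e^{-An}\le n^{n/2+o(n)}\sqrt{2E}+n^{-n/2+o(n)}$, which proves the claim.
\end{proof}

For the upper bound we turn signed approximations into mixtures. A function $F(c,y)$ has \emph{rank at most $r$} if it is a sum of $r$ products $u(c)e(y)$ of bounded measurable functions. It has an \emph{$(s,\beta)$-representation} if it is a sum of at most $s$ such products $w_j(c)g_j(y)$ in which $w(c)$ is a probability vector and every $g_j\ge\beta>0$. The next lemma is a version of the familiar device of enclosing a small set in a simplex.

\begin{lemma}[Absorbing a signed correction]\label{lem:absorb}
Suppose that $F_0$ has an $(s,\beta)$-representation, that $F_1$ has rank at most $r$, and that $|F_1-F_0|\le\beta/(12(r+s))$. Then $F_1$ has a $(2s+r+1,\beta/2)$-representation.
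\end{lemma}

\begin{proof}
The functions $(F_1-F_0)(c,\cdot)$ span a space of dimension $k\le r+s$, and we may assume $k\ge1$. An Auerbach basis of this space for the supremum norm gives
\[
F_1-F_0=\sum_{i=1}^ku_i(c)e_i(y),\qquad|u_i|\le1,\quad|e_i|\le\beta/(12k).
\]
Each $u_i$ is a linear combination of point evaluations in $y$, so it is measurable. Put
\[
\omega_i=\frac{1+u_i}{2k},\qquad\omega_0=1-\sum_{i=1}^k\omega_i,\qquad f_0=\frac\beta2-\sum_{i=1}^ke_i,\qquad f_i=f_0+2ke_i .
\]
Then $\omega$ is a probability vector, all $f_i\ge\beta/4$, and $\sum_{i=0}^k\omega_if_i=\beta/2+F_1-F_0$. Therefore
\[
F_1=\sum_j\frac{w_j}2\,(2g_j-\beta)+\sum_{i=0}^k\frac{\omega_i}2\,(2f_i).\qedhere
\]
\end{proof}

\begin{proposition}[Upper bound for all dictionaries]\label{prop:allupper}
We have $E^\all(m)\le n^{-n+o(n)}$ for some $m=O((n\log n)^d)$. For an algebraic target this holds with $m=\mathcal H(n)+o(n^d)$.
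\end{proposition}

The proof, in Appendix~\ref{app:allupper}, applies Lemma~\ref{lem:absorb} on five nested partitions of the context cube.

\section{Main dimension theorem and consequences}\label{sec:main}

Recall that $n_\eps=\log(1/\eps)/\log\log(1/\eps)$.

\begin{theorem}[Three classes, three dimensions]\label{thm:main}
Under Assumption~\ref{ass:target}, the following hold as $\eps\to0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Gaussian components.} $m^\iso(\eps)\asymp n_\eps^D$ and $m^\tied(\eps)\asymp n_\eps^{\af}$.
\item \textbf{Arbitrary components.} $(1-o(1))n_\eps^d/d!\le m^\all(\eps)\le A\log^d(1/\eps)$. For an algebraic target of degree $\Delta$,
\begin{equation}
m^\all(\eps)\sim\frac{\Delta}{d!}\,n_\eps^d .
\end{equation}
\item \textbf{Optimality.} If $d=D$, then $m^\iso(\eps)\sim m^\all(\eps)\sim n_\eps^D/D!$. If $d<D$, then $m^\iso(\eps)/m^\all(\eps)\to\infty$. The same alternative holds for $m^\tied$, with $\af$ in place of $D$.
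\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $\lambda>0$ and $n\sim\lambda n_\eps$ we have $n^{-n+o(n)}=\eps^{\lambda+o(1)}$. We use upper bounds with $\lambda$ slightly above $1$ and lower bounds with $\lambda$ slightly below $1$.

Proposition~\ref{prop:iso} with $r=\max(1,\sup|\theta|)$ gives $m^\iso(\eps)\le(1+o(1))n_\eps^D/D!$. Next apply it within the affine hull of the means, and multiply each component by the exact Gaussian law of the orthogonal coordinates. This gives $m^\tied(\eps)\le(1+o(1))n_\eps^{\af}/\af!$. Conversely, Proposition~\ref{prop:gauss} forces $Am^{1/k}\log m\ge\log(1/\eps)$, with $k=D$ or $k=\af$. Hence $m^{1/k}$ is at least a constant multiple of $n_\eps$. This proves (i).

Part (ii) follows from Lemma~\ref{lem:norming}, Propositions~\ref{prop:alllower} and~\ref{prop:allupper}, and \eqref{eq:hilbert}. Part (iii) follows from (i), (ii) and the two explicit upper bounds just proved.
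\end{proof}

By Lemma~\ref{lem:last}, no choice of horizon or noising can lower these counts. The full-dimensional result extends to every Gaussian smoothing of bounded data.

\begin{corollary}[One dictionary for all smoothed targets]\label{cor:smoothed}
Fix $r\ge1$. There is an isotropic dictionary of size $(1+o(1))n_\eps^D/D!$ whose mixtures approximate $\mu*\gamma$ within KL error $\eps$, for every probability measure $\mu$ on $\{|z|\le r\}$. Every dictionary with this property, Gaussian or not, has size at least $(1-o(1))n_\eps^D/D!$.
\end{corollary}

\begin{proof}
Use the mixture $\int Q_z\,\mu(\dd z)$, with $Q_z$ from Proposition~\ref{prop:iso}, and joint convexity of KL divergence. For the converse take $\theta(c)=rc/\sqrt D$. For each $c$, choose the first rational weight vector in a fixed enumeration that has error at most $2\eps$. This choice is measurable, so Theorem~\ref{thm:main}(ii) applies.
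\end{proof}

The bounds of \cite{ihaj} pass through a sum of per-step errors, which we now estimate. Under OU noising, $X_t=\rho X_{t-1}+\sigma G_t$ with $\rho\in(0,1)$, $\sigma^2=1-\rho^2$ and independent $G_t\sim\gamma$. Completing the square shows that the true reverse kernel is $\cN(Z_t,\sigma^2I)$, where
\begin{equation}\label{eq:ou}
Z_t=\rho X_t+\sigma^2\rho^{t-1}\theta(C),\qquad Z_t\mid C\sim\cN(\rho^{t-1}\theta(C),\rho^2I).
\end{equation}
Let $S_t^\bullet(m)$ be the infimum of the expected KL error at step $t$, over dictionaries of size $m$ in class $\bullet$ and weights depending on $(C,X_t)$.

\begin{theorem}[A single OU step]\label{thm:step}
There is $A=A(D)$ such that, for every $\rho\in(0,1)$ and $t\ge1$,
\begin{equation}\label{eq:steplower}
\limsup_{m\to\infty}\frac{\log(1/S_t^\all(m))}{(D!\,m)^{1/D}}\le2\log\frac1\rho+\log\log\frac e\rho+A .
\end{equation}
For every $\delta>0$ there is $\rho_0=\rho_0(D,\delta)>0$ such that, for $\rho\le\rho_0$ and $t\ge1$,
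\begin{equation}\label{eq:stepupper}
\liminf_{m\to\infty}\frac{\log(1/S_t^\iso(m))}{(D!\,m)^{1/D}}\ge(2-\delta)\log\frac1\rho .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda^2=16\log(e/\rho)$ and $B=\{|y|\le\Lambda\sqrt n\}$. Since $\int e^{|y|^2/4}\,\dd\gamma=2^{D/2}$, we have $\gamma(B^c)\le2^{D/2}(\rho/e)^{4n}$.

For \eqref{eq:steplower}, condition on $C$ and subtract the means, translating the dictionary accordingly. Then $(Y,X)=(X_{t-1},X_t)$ is a pair of standard Gaussian vectors with correlation $\rho$. Let $n$ be minimal with $M=\dim\cP_n>m+1$, so that $n\sim(D!\,m)^{1/D}$. Choose $p\in\cP_n$ with $\|p\|_{L^2(\gamma)}=1$ and $\int_Bp\,g_j=0$ for all $j$.

Because $\E[h_\alpha(Y)\mid X]=\rho^{|\alpha|}h_\alpha(X)$, we have $\|\E[p(Y)\mid X]\|_{L^2}\ge\rho^n$. Hypercontractivity gives $\|p\|_{L^4(\gamma)}\le3^{n/2}$ \cite[Chapter~5]{janson}. So $\|p1_{B^c}\|_{L^2(\gamma)}\le3^{n/2}\gamma(B^c)^{1/4}\le\rho^n/2$ for large $n$. Let $E$ be the step error for this context. Pinsker's inequality and \eqref{eq:hermite} give
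\[
\rho^n/2\le\|\E[(p1_B)(Y)\mid X]\|_{L^2}\le\sqrt M\,(e^{2D}\Lambda)^n\sqrt{2E}.
\]
This holds for every context and proves \eqref{eq:steplower}.

For \eqref{eq:stepupper}, rescale by $\sigma$. Apply Proposition~\ref{prop:iso} with a parameter $\delta'$ and $r=2\rho\Lambda\sqrt n$, which is allowed once $\rho$ is small and $n$ is large. By \eqref{eq:ou}, $\Prob(|Z_t|>\sigma r)\le\gamma(B^c)$ for $\rho\le\frac12$ and large $n$. On this event use any one component. By Cauchy--Schwarz it contributes $O(n\rho^{2n})$. Hence $(1+\delta')n^D/D!$ components give error at most $(4A\rho^2\Lambda^2)^n+O(n\rho^{2n})$, with $A=A(D,\delta')$. Choose first $\delta'$ and then $\rho_0$ small.
\end{proof}

\begin{remark}[Limits of the path-space route]
By \eqref{eq:steplower}, under OU noising the sum of the per-step errors is at least $e^{-O(m^{1/D})}$, whatever the components and however small $d$ is. That sum never reflects the intrinsic dimension. Even for $d=D$ it misses the factor $\log m$ in the optimal output exponent.
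\end{remark}

\section{Conclusion}\label{sec:conclusion}

For analytic Gaussian targets, the template \eqref{eq:template} has optimal output error $\exp(-\Theta(m^{1/D}\log m))$. This is far below the algebraic bounds of \cite{ihaj}, and for full-dimensional means even the leading constant is optimal among all fixed dictionaries. The ambient dimension cannot be removed from this rate. A common full covariance replaces it by the affine dimension, and suitable non-Gaussian components reach the intrinsic dimension.

We have not determined the leading constant for isotropic dictionaries when $d<D$, for tied dictionaries when $d<\af$, or for an OU step at fixed $\rho$. We also do not know whether Gaussians with individual covariances can beat the affine dimension on a curved set of means. The circle in the plane is the first open case.

\appendix

\section{Technical proofs}\label{app:proofs}

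\subsection{Proof of Lemma~\ref{lem:tchakaloff}}\label{app:tchakaloff}

Let $Q=[-2\sqrt N,2\sqrt N]^D$ and $k=\lceil\delta M\rceil$. By \eqref{eq:hermite}, $\Gamma:=\sup_Q|v|$ lies in $[1,e^{AN}]$.

Let $\Omega$ be the tensor Gauss--Hermite grid with $N+1$ nodes per axis, and let $\lambda_x>0$ be its weights. Then $\Omega\subset Q$ and $|\Omega|=(N+1)^D\le D!\,M$. The rule is exact on $\cP_{2N}$. With $e_x=\lambda_xv(x)$, this gives
\begin{equation}\label{eq:frame}
b=\sum_{x\in\Omega}e_x,\qquad w=\sum_{x\in\Omega}\langle w,v(x)\rangle e_x\quad(w\in\R^M).
\end{equation}
So $\cone(\Omega)$ contains the ball of radius $1/\Gamma$ around $b$. Exactness also gives $\sup_Q|p|\ge\|p\|_{L^2(\gamma)}$ for $p\in\cP_N$.

\paragraph{Step 1: A sparse random shift.}
Let $x_1,\dots,x_k$ be uniform on $Q$ and $t_1,\dots,t_k$ uniform on $[0,\omega]$, all independent, where $\omega=1/(k\Gamma^2)$. Then
\[
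b'=b-\sum_{i=1}^kt_iv(x_i)\in\cone(\Omega).
\]
Fix a subspace $L\subset\R^M$ of dimension at most $M-k$. Put $L_i=L+\operatorname{span}\{v(x_j):j<i\}$ and $d_i=\dist(v(x_i),L_i)$. The space $L_i$ is proper. A unit normal to it is the coefficient vector of a polynomial $p$ with $\sup_Q|p|\ge1$ and $d_i\ge|p(x_i)|$. By \eqref{eq:remez},
\[
\E\bigl[d_i^{-1/(2N)}\mid x_1,\dots,x_{i-1}\bigr]\le1+\int_1^\infty4Du^{-2}\,\dd u\le5D .
\]
If $\dist(b',L)\le\epsilon$, then $\dist(b-\sum_{j\ge i}t_jv(x_j),L_i)\le\epsilon$ for every $i$. Given the nodes and $t_{i+1},\dots,t_k$, this confines $t_i$ to an interval of length $2\epsilon/d_i$. Integrating over $t_1,t_2,\dots$ in turn, we obtain
\[
\Prob(\dist(b',L)\le\epsilon)\le\E\prod_{i=1}^k\min\Bigl\{1,\frac{2\epsilon}{\omega d_i}\Bigr\}\le\Bigl(5D\,(2\epsilon/\omega)^{1/(2N)}\Bigr)^k .
\]
Choose $\epsilon$ so that the last bracket equals $2^{-1-D!/\delta}$. Then $e^{-AN}\le\epsilon\le1$, and the probability is less than $2^{-|\Omega|}$. By a union bound we can fix the $x_i$ and $t_i$ so that
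\begin{equation}\label{eq:generic}
\dist(b',L)>\epsilon\quad\text{whenever $L$ is spanned by a subset of $v(\Omega)$ and $\dim L\le M-k$.}
\end{equation}

\paragraph{Step 2: Stability in most directions.}
By Carath\'eodory's theorem, $b'=a_1+\dots+a_M$, where each $a_j$ is a nonnegative multiple of a vector in $v(\Omega)$. Let $X_1$ consist of the corresponding nodes and $x_1,\dots,x_k$. By \eqref{eq:generic}, the $a_j$ span a space of dimension greater than $M-k$. Select $M-k+1$ of them that span a parallelepiped of maximal volume, and call their span $U$.

Let $a_j$ be a selected vector and $L$ the span of the other selected vectors. By \eqref{eq:generic}, some $a_i$ has distance more than $\epsilon/M$ from $L$. By maximality, so does $a_j$. Hence the coefficient of $a_j$ in any $u\in U$ has modulus at most $M|u|/\epsilon$. It follows that
\begin{equation}\label{eq:most}
b+u\in\cone(X_1)\qquad\text{for }u\in U,\ |u|\le\epsilon/M .
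\end{equation}

\paragraph{Step 3: The remaining directions.}
Let $\Pi$ be the orthogonal projection onto $U^\perp$, which has dimension $k-1$. Choose $X_2\subset\Omega$ of size $k-1$ so that the vectors $\Pi e_x$, $x\in X_2$, span a parallelepiped of maximal volume. By Cramer's rule, every $\Pi e_x$ with $x\in\Omega$ is a combination of them with coefficients in $[-1,1]$. By \eqref{eq:frame}, every $w\in\R^M$ therefore satisfies
\[
\Pi w=\sum_{x\in X_2}c_x\Pi e_x\qquad\text{with }|c_x|\le|\Omega|\,\Gamma\,|w| .
\]
Apply Carath\'eodory's theorem in $U^\perp\times\R$. It replaces the weights $(\lambda_x)_{x\notin X_2}$ by nonnegative weights $\lambda'_x$ on a set $X_3\subset\Omega$ of at most $k$ nodes, with the same total mass and the same projected moment vector. Then
\[
b''=\sum_{x\in X_2}e_x+\sum_{x\in X_3}\lambda'_xv(x)
\]
satisfies $\Pi b''=\Pi b$ and $|b''|\le\Gamma$.

Put $t=\epsilon/(8M\Gamma)$ and let $|w|\le t/(|\Omega|\Gamma)$, so that $|c_x|\le t$. The vector $y=tb''+\sum_{x\in X_2}c_xe_x$ lies in $\cone(X_2\cup X_3)$, and $|y|\le2t\Gamma$. The vector $u=w+tb-y$ lies in $U$, and $|u|\le4t\Gamma=\epsilon/(2M)$. By \eqref{eq:most},
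\[
b+w=y+(1-t)\Bigl(b+\frac u{1-t}\Bigr)\in\cone(X_1\cup X_2\cup X_3).
\]
This set has at most $M+3k$ nodes, and $t/(|\Omega|\Gamma)\ge e^{-AN}$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $H$ be the linear space parallel to the affine hull of the means.

\paragraph{The means do not concentrate.}
For all unit vectors $e\in H$ and Borel sets $F\subset\R$,
\begin{equation}\label{eq:spread}
\Prob(e\cdot\theta(C)\in F)\le\tfrac1{16}+A\Leb(F).
\end{equation}
Indeed, $f=e\cdot\theta$ is analytic and nonconstant, so $\nabla f\ne0$ almost everywhere. By compactness in $e$, there is one $\kappa>0$ with $\Prob(|\nabla f(C)|_\infty\le\kappa)\le\frac1{16}$ for all $e$. Divide the context cube into finitely many subcubes on which $\nabla f$ varies by at most $\kappa/2$, for all $e$. On each subcube that meets $\{|\nabla f|_\infty>\kappa\}$, some partial derivative has constant sign and modulus at least $\kappa/2$. Fubini's theorem gives \eqref{eq:spread}.

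Fix a tied dictionary and mixtures $Q_c$ with error $E$, and put $\epsilon=2\sqrt E$. We may assume $\epsilon\le\exp(-m^{1/D})$, since otherwise both bounds hold. Call $c$ \emph{good} if $\|\varphi_{\theta(c)}-Q_c\|_{L^1}\le\epsilon$. By the inequalities of Pinsker and Markov, good contexts have probability at least $\frac12$. By \eqref{eq:spread} there is a constant $\beta>0$ such that, for each unit $e\in H$, every set of probability at least $\frac14$ contains contexts $c,c'$ with $|e\cdot(\theta(c)-\theta(c'))|\ge\beta$. We always label such a pair so that $w_0(c)\le w_0(c')$.

\paragraph{Step 1: The components are narrower than the target.}
We claim that $s^2:=e^\top\Sigma e\le1-m^{-5}$ for every unit $e\in H$, once $m$ is large. Suppose not, and project all laws onto $e$. This does not increase $L^1$ distances. We keep the names $g_0$ and $Q_c$ for the projected densities. Put $a_j=e\cdot\mu_j$ and $R=\log^2m$, and let
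\[
F=\bigl\{a_j\pm R(s^2-1)/2+2\pi(1+s^2)l:\ 1\le j\le m,\ l\in\mathbb Z\bigr\}.
\]
A fixed bounded interval contains $O(m)$ points of $F$. By \eqref{eq:spread}, there are good $c,c'$ such that $t=e\cdot\theta(c)$ and $t'=e\cdot\theta(c')$ satisfy $|t-t'|\ge\beta$ and both have distance at least $m^{-2}$ from $F$.

We remove $g_0$ by looking at the tail on the side away from $t'$. Let $\varsigma$ be the sign of $t-t'$ and put $\chi(y)=\exp(-(y-t-\varsigma R)^2/2)$. The integral of $\chi$ against $\cN(t,1)$ is $Z=2^{-1/2}e^{-R^2/4}$. Its integral against $\cN(t',1)$ is at most $Ze^{-\beta R/2}$. Therefore
\[
w_0(c)\int\chi g_0\le\int\chi Q_{c'}\le Ze^{-\beta R/2}+\epsilon .
\]
Multiply the approximation at $c$ by $\chi/Z$, drop the term with $g_0$, and shift the origin to $t+\varsigma R/2$. This gives $\tilde w_j\ge0$ with
\[
\Bigl\|\varphi(\cdot;0,\tfrac12)-\sum_{j=1}^m\tilde w_j\varphi(\cdot;x_j,\tilde s^2)\Bigr\|_{L^1}\le e^{-\beta R/2}+\frac{2\epsilon}Z\le m^{-5},
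\]
where
\[
\tilde s^2=\frac{s^2}{1+s^2},\qquad x_j=\frac{a_j+\varsigma R(s^2-1)/2-t}{1+s^2}.
\]
Testing against $1$ and $\cos y$ yields
\[
e^{-1/4}-m^{-5}\le(1+m^{-5})\,e^{-\tilde s^2/2}\max_j\cos x_j .
\]
This shows first that $\tilde s^2\le\frac12+O(m^{-5})$, so $s^2\le2$. By supposition $\tilde s^2\ge\frac12-m^{-5}$, so it also shows that $\cos x_j\ge1-O(m^{-5})$ for some $j$. Then $\dist(t,F)=O(m^{-5/2})$, a contradiction.

\paragraph{Step 2: Filling the missing variance.}
For an isotropic dictionary we work in $\R^k$ with $k=D$. For a general tied dictionary we project onto $H$ and put $k=\af$. In both cases Step~1 shows that $\Theta=I-\Sigma$ satisfies $\tau I\preceq\Theta\preceq I$ on $\R^k$, where $\tau=m^{-5}$.

Take good contexts $c,c'$ whose means $z,z'\in\R^k$ satisfy $|z-z'|\ge\beta$. Choose $\lambda\in[0,1]$ with $w_0(c)=\lambda w_0(c')$. Then $Q_c-\lambda Q_{c'}=\sum_{j\ge1}b_jg_j$ for real numbers $b_j$. Taking Fourier transforms and multiplying by $e^{\xi^\top\Sigma\xi/2}$ gives
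\begin{equation}\label{eq:fourier}
\Bigl|e^{-\xi^\top\Theta\xi/2}\bigl(e^{i\xi\cdot z}-\lambda e^{i\xi\cdot z'}\bigr)-\sum_{j=1}^mb_je^{i\xi\cdot\mu_j}\Bigr|\le2\epsilon\,e^{|\xi|^2/2}.
\end{equation}
Let $N=\lfloor m^{1/k}\rfloor+1$ and $\xi_0=\pi(z'-z)/|z'-z|^2$. Evaluate the two terms of \eqref{eq:fourier} at the bounded frequencies $\xi=\xi_0+(l-l')/N$, with $l,l'\in\{0,\dots,N-1\}^k$. This produces two matrices of order $N^k>m$ whose entries differ by at most $A\epsilon$. The second has rank at most $m$.

Since $e^{i\xi_0\cdot(z'-z)}=-1$, the first matrix equals
\[
D_1(G+\lambda UGU^*)D_2,\qquad G_{ll'}=\exp\Bigl(-\frac{(l-l')^\top\Theta(l-l')}{2N^2}\Bigr).
\]
Here $U=\operatorname{diag}(e^{il\cdot(z'-z)/N})$, and $D_1,D_2$ are diagonal with entries of modulus at least $1/A$. The matrix $G$ is positive semidefinite, so $G+\lambda UGU^*\succeq G$. Comparing smallest singular values gives $\lambda_{\min}(G)\le AN^k\epsilon$.

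To bound $\lambda_{\min}(G)$ from below, let $u$ be a unit vector and $f(x)=\sum_lu_le^{-il\cdot x/N}$. The density of $\cN(0,\Theta)$ is at least $(2\pi e)^{-k/2}$ on $[0,\sqrt\tau]^k$, so
\[
u^*Gu\ge(2\pi e)^{-k/2}\int_{[0,\sqrt\tau]^k}|f|^2 .
\]
Put $h=\sqrt\tau/N$ and fix $x\in[0,h]^k$. In each coordinate, the grid $x+h\{0,\dots,N-1\}^k$ gives $N$ points of the unit circle at mutual distance at least $h/(2N)$. Each tensor Lagrange polynomial for these points has coefficient sum at most $(4N/h)^{kN}$ in absolute value. Hence
\[
1\le(4N/h)^{2kN}N^k\sum_l|f(x+hl)|^2 .
\]
Integrating over $x$ gives $\lambda_{\min}(G)\ge\exp(-AN\log m)$. Thus $E=\epsilon^2/4\ge\exp(-Am^{1/k}\log m)$. \qed

\subsection{Proof of Lemma~\ref{lem:norming}}\label{app:norming}

We use two comparisons for a polynomial $q$ of degree at most $J\ge1$ in $d$ variables. Let $P$ be a polydisc with real center and equal radii, and give the cube $P\cap\R^d$ its uniform probability measure. Expansion in Legendre polynomials gives
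\begin{equation}\label{eq:legendre}
\sup_P|q|\le e^{A_dJ}\|q\|_{L^2(P\cap\R^d)},
\end{equation}
where, by scaling, $A_d$ depends only on $d$. For any fixed polydisc $P$, Cauchy's estimates give $\|q\|_{\mathrm c}\le e^{AJ}\sup_P|q|$.

\paragraph{General targets.}
Some $d$ coordinates of $\theta$ form a local diffeomorphism near an interior point of the context cube. Their joint law dominates a positive multiple of Lebesgue measure on a small cube. Let $\cW_n$ consist of the polynomials of degree at most $n$ in these coordinates. The two comparisons prove the claim.

\paragraph{Algebraic targets: the space.}
Choose a generic real linear map $\ell:\CC^D\to\CC^d$. A generic fiber of $\ell|_V$ consists of $\Delta$ regular points, at each of which $\ell|_V$ is locally biholomorphic. Choose a real linear form $\ell'$ that separates these points. Over a small closed polydisc $P\subset\CC^d$ there are then holomorphic sections $s_1,\dots,s_\Delta:P\to V_{\mathrm{reg}}$ of $\ell$, with $\ell'(s_1(w)),\dots,\ell'(s_\Delta(w))$ distinct for each $w\in P$. Let $K=\bigcup_is_i(P)$ and
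\[
\cW_n=\Bigl\{p=\sum_{i=0}^{\Delta-1}(\ell')^i\,(q_i\circ\ell):\ q_i\text{ real},\ \deg q_i\le n-\Delta\Bigr\}.
\]
Inverting a Vandermonde matrix gives $\max_i\sup_P|q_i|\le A\sup_K|p|$. Therefore $\dim\cW_n=\Delta\binom{n-\Delta+d}d$, and $\|p\|_{\mathrm c}\le e^{An}\sup_K|p|$.

\paragraph{Algebraic targets: from $K$ to the real means.}
The contexts at which the derivative of $\theta$ has rank below $d$, or at which $\theta(c)\notin V_{\mathrm{reg}}$, form a proper analytic subset. Choose an interior point outside it. The holomorphic extension of $\theta$ maps a small polydisc $P_0$ around that point biholomorphically onto a bounded open subset of $V_{\mathrm{reg}}$. Let $P_1$ be the concentric polydisc whose radius is smaller by the factor $e^{-A_d-1}$, and put $O=\theta(P_1)$.

The manifold $V_{\mathrm{reg}}$ is connected. Hadamard's three-circles theorem, applied along finitely many chains of coordinate balls, gives $\kappa\in(0,1]$ and a compact set $K'$ such that
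\[
\sup_K|p|\le\bigl(\sup_O|p|\bigr)^\kappa\bigl(\sup_{K'}|p|\bigr)^{1-\kappa}
\]
for every polynomial $p$. Let $p\in\cW_n$ with $\|p\|_{\mathrm c}=1$, and put $f=p\circ\theta$. We have $\sup_K|p|\ge e^{-An}$ and $\sup_{K'}|p|\le e^{An}$. Hence $\sup_{P_1}|f|\ge e^{-A_1n}$ for a constant $A_1$.

Also $\sup_{P_0}|f|\le e^{A_2n}$. So the Taylor polynomial of $f$ of degree $J$ differs from $f$ by at most $e^{A_2n-(A_d+1)J}$ on $P_1$. Applying \eqref{eq:legendre} to this polynomial gives
\[
e^{-A_1n}\le e^{A_dJ}\|f\|_{L^2(P_1\cap\R^d)}+2e^{A_2n-J}.
\]
Take $J=\lceil(A_1+A_2+2)n\rceil$. Then the last term is at most half of the left side, and $\|f(C)\|_{L^2}\ge e^{-An}$ follows. \qed

\subsection{Proof of Proposition~\ref{prop:allupper}}\label{app:allupper}

Translate so that $\theta(0)=0$. Let $R=2\sqrt{n\log n}$ and $B=\{|y|\le R\}$. For a subcube $S$ of $[-1,1]^d$ with center $c_S$ and half-side $\ell$, define
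\[
K_S(c,y)=\varphi_{\theta(c)}(y)/\varphi_{\theta(c_S)}(y)\qquad(c\in S,\ y\in B).
\]
There is a constant $A_0$ with $|\log K_S|\le A_0R\ell$. For $\ell$ below a fixed constant, the same bound holds for the holomorphic extension to $|c-c_S|_\infty\le3\ell$. The Taylor polynomial of $K_S$ in $c$ of degree $J$ then has rank at most $(J+1)^d$, and its error on $S\times B$ is at most $e^{A_0R\ell-J}$.

\paragraph{Signed approximations.}
Let $b=\lceil n^{1/5}\rceil$. For $i=0,\dots,4$, partition the context cube into cubes of half-side $\ell_i=b^{i-4}$, called cubes of level $i$. Put $t_i=1+A_0R\ell_i$. For a cube $S$ of level $i\le3$, let $F_S$ be the Taylor polynomial of degree $J_i=\lceil t_{i+1}\log^2n\rceil$. Its rank is at most $r_i=(J_i+1)^d$, and $|F_S-K_S|\le e^{t_i-J_i}$.

At level $4$ there is one cube, with kernel $K=\exp(y\cdot z-|z|^2/2)$ at $z=\theta(c)$. We choose $F$ of rank at most $r_4$ with
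\begin{equation}\label{eq:top}
|F-K|\le n^{-n/2+o(n)}\qquad\text{on }[-1,1]^d\times B .
\end{equation}
For a general target, use Taylor polynomials in $c$ of degree $\lceil n\log n\rceil$ on a fixed fine partition. This gives $r_4=O((n\log n)^d)$. For an algebraic target, use the Taylor polynomial of degree $n$ in $z$, so that $r_4=\mathcal H(n)$. Cauchy's estimate for $\zeta\mapsto\exp(\zeta\,y\cdot z-\zeta^2|z|^2/2)$ on $|\zeta|=\sqrt n$ bounds its error by $e^{A(\sqrt nR+n)}n^{-n/2}$, which proves \eqref{eq:top}.

\paragraph{Making them positive.}
We show by induction that, at level $i$, each $F_S$ has an $(s_i,\beta_i)$-representation with $s_i\le n^{A}$ and $\beta_i\ge e^{-At_i}$.

At level $0$ we have $t_1=O(1)$, so $r_0=n^{o(1)}$. Also $|F_S-1|\le n^{-3/10+o(1)}$. Lemma~\ref{lem:absorb}, applied with the constant function $1$, gives $s_0=r_0+3$ and $\beta_0=\frac12$.

Let $S$ have level $i\ge1$. On each of its $b^d$ subcubes $S'$ of level $i-1$ we have $K_S(c,y)=K_{S'}(c,y)K_S(c_{S'},y)$. Define
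\[
\widetilde F(c,y)=F_{S'}(c,y)\,K_S(c_{S'},y)\qquad(c\in S').
\]
This function has a $(b^ds_{i-1},\beta_{i-1}e^{-t_i})$-representation. Both $\widetilde F$ and $F_S$ are within $e^{2t_i-J_{i-1}}$ of $K_S$. For $i=4$ this uses \eqref{eq:top} and $J_3=n^{1/2+o(1)}$. Hence
\[
|F_S-\widetilde F|\le2\exp\bigl(-t_i(\log^2n-2)\bigr).
\]
For large $n$ this is smaller than the quantity $e^{-At_i}n^{-A}$ required in Lemma~\ref{lem:absorb}. The lemma gives $s_i=2b^ds_{i-1}+r_i+1$ and $\beta_i=\beta_{i-1}e^{-t_i}/2$, which completes the induction.

For $i\le3$ we have $J_i/\ell_i\le A(b^4+Rb)\log^2n=n^{4/5+o(1)}$. Solving the recursion gives
\[
s_4\le r_4+A\sum_{i=0}^3\ell_i^{-d}r_i\le r_4+n^{4d/5+o(1)} .
\]

\paragraph{From the representation to a mixture.}
Let $\widetilde Q_c(y)=\varphi_0(y)F(c,y)$ on $B$ and $\widetilde Q_c=\varphi_0$ outside $B$. This is a nonnegative combination of at most $s_4+1$ fixed nonnegative integrable functions. Its normalization is therefore a mixture of a dictionary of size $s_4$.

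Write $P=\varphi_{\theta(c)}$. On $B$ we have $K\ge e^{-A_0R}$, so \eqref{eq:top} gives $\psi(\widetilde Q_c/P)\le n^{-n+o(n)}$. Outside $B$,
\[
\int_{B^c}P\,\psi(\varphi_0/P)\le\int_{B^c}\bigl(\varphi_0+P\,|\log(P/\varphi_0)|\bigr)\le e^{-R^2/2+O(R)}=n^{-2n+o(n)}.
\]
By \eqref{eq:psi}, the KL error is at most $n^{-n+o(n)}$, uniformly in $c$. \qed

\section{Example: Gaussian Targets with a Scalar Context}\label{app:example}

\subsection{The one-dimensional target}

The example in \cite[Appendix~B]{ihaj} has $D=d=1$ and, after rescaling the context, $\theta(c)=Mc$. The bound obtained there for $m$ components is $\rho^{2T}M^2/6+O(m^{-2/7})$. By Theorem~\ref{thm:main}(iii),
\begin{equation}
E^\iso(m)=m^{-(1+o(1))m},\qquad E^\all(m)=m^{-(1+o(1))m}.
\end{equation}
Proposition~\ref{prop:iso} comes arbitrarily close to this exponent with centers in a bounded interval and variance $1-\Theta(1/m)$. By Theorem~\ref{thm:step}, no bound obtained by adding up OU step errors can go below $e^{-O(m)}$.

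\subsection{Summary}

Keep the scalar context and place the means on a curve in $\R^D$, with $D\ge2$. For the three curves below, the Hilbert functions are $n+1$, $2n+1$ and $Dn+1$. Theorem~\ref{thm:main} gives the following counts.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\toprule
\textbf{Mean $\theta(c)$} & $\af$ & $\Delta$ & $m^\iso(\eps)$ & $m^\tied(\eps)$ & $m^\all(\eps)$\\
\midrule
$(Mc,0,\dots,0)$ & $1$ & $1$ & $\asymp n_\eps^D$ & $\sim n_\eps$ & $\sim n_\eps$\\
$(\cos\pi c,\sin\pi c,0,\dots,0)$ & $2$ & $2$ & $\asymp n_\eps^D$ & $\asymp n_\eps^2$ & $\sim2n_\eps$\\
$(c,c^2,\dots,c^D)$ & $D$ & $D$ & $\asymp n_\eps^D$ & $\asymp n_\eps^D$ & $\sim Dn_\eps$\\
\bottomrule
\end{tabular}
\end{center}

The first row is the one-dimensional target with $D-1$ coordinates of independent noise appended. Each of these coordinates multiplies the cost of the template \eqref{eq:template} by a factor of order $n_\eps$. In the last row a common full covariance does not change the order of the cost, while the cost of the best dictionary stays linear in $n_\eps$.

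\end{document}
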